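# A Half-Dimension Threshold for Sparse Predictions in Saddle Point Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Ruszczyński's partial regularization method each player moves against a proximal prediction of the opponent. We study nonsmooth problems on $R^n\times R^m$ when a prediction may use only a nonnegative combination of $q$ gradients (extreme subgradients), taken anywhere and chosen with full knowledge of the solution. For square-summable stepsizes and summable perturbations, both of small total size, we find the exact threshold. If $2q<\min(n,m)$, there are a problem and a starting point from which every such run stays away from the saddle point. If $2q\ge\min(n,m)$, a convergent run exists whenever the set of saddle points is nonempty and bounded; this part is nonconstructive and chooses the perturbations. In dimension $100q-1$, the example also defeats all unperturbed gradient steps with stepsizes below a fixed bound. It keeps the normalized duality gap at order $q^{-1/2}$, which is the optimal order. For exact predictions, we characterize the admissible sequences of regularization parameters.

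*Key words:* Saddle point, partial regularization, nonsmooth optimization, Carathéodory's theorem, lower bound.

## 1. Introduction

Consider a finite function $L:R^n\times R^m\to R$, convex in its first argument and concave in the second. We look for a *saddle point*, that is, a pair $z^*=(x^*,y^*)$ with

$$L(x^*,y)\le L(x^*,y^*)\le L(x,y^*),\qquad \forall x\in R^n,\ \forall y\in R^m. \tag{1.1}$$

The subgradient iteration of [1] can circle around such a point forever. For smooth $L$, a look-ahead gradient step removes the circling [9]. Ruszczyński [13] obtained convergence of the iterates without smoothness, also under constraints. At a point $(x,y)$ his method computes the *predictions*

$$\xi=\arg\min_{x'}\Big[L(x',y)+\frac\rho2\|x'-x\|^2\Big],\qquad \eta=\arg\max_{y'}\Big[L(x,y')-\frac\rho2\|y'-y\|^2\Big], \tag{1.2}$$

and moves in the direction

$$d=\big(-L_x(x,\eta),\,L_y(\xi,y)\big). \tag{1.3}$$

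He attributes its success on nonsmooth problems to the use of (1.2) in place of a gradient step. Kallio and Ruszczyński [8] admit more general predictions. The distributed method of [5] uses gradient predictions for smooth constraints and proximal ones for nonsmooth constraints.

By Carathéodory's theorem, $x-\xi$ in (1.2) is a nonnegative combination of $n$ extreme subgradients. A gradient step uses one, and an inner loop of $q$ steps uses $q$. We ask how many are needed. With small square-summable stepsizes and small summable perturbations, the answer is exactly $\lceil\min(n,m)/2\rceil$. Below this number, failure can be unavoidable. From this number on, a suitably chosen run converges, provided that the set of saddle points is nonempty and bounded.

The earlier negative results that we know are of other kinds. The bounds of Nemirovski and Yudin [10] limit what can be learned from a given number of oracle calls, and they vanish as that number grows. The last-iterate bounds of [7] concern stationary linear methods on smooth problems. Shugart and Altschuler [14] study which kinds of stepsizes can rescue the iteration of [1] on smooth problems. Yoon and Loizou [15] show that a stochastic extragradient method with predetermined stepsizes can fail for discontinuous sample operators. Our obstruction involves no lack of information or memory. One explicit function defeats every admissible choice of predictions and stepsizes, at all iterations.

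Sparse predictions are defined in section 2, and the example is analyzed in section 3. In section 4 we show that its dimension and its order of accuracy are optimal. Section 5 returns to exact predictions and corrects the condition on variable $\rho$ stated in [13].

We write $L_x$ and $L_y$ for elements of the partial subdifferentials $\partial_xL$ and $\partial_yL$. The unit vectors are $e_i$, the vector of ones is $\mathbf 1$, and $t_+=\max(t,0)$. Given a starting point $z^0$ and a saddle point $z^*$, we put $R=\|z^0-z^*\|$ and measure accuracy by the *gap*

$$\Gamma(x,y)=\max\{L(x,y')-L(x',y):\ \|(x',y')-z^*\|\le R\}.$$

## 2. The predictions

Call a vector an *$x$-gradient* if it is an extreme point of $\partial_xL(x,y)$ for some $(x,y)$. Let $C_x^q$ be the set of nonnegative combinations of at most $q$ such vectors. It is a cone, in general nonconvex. Define $C_y^q$ in the same way. A *$q$-direction* at $z=(x,y)$ is any vector (1.3) with

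$$\xi\in x-C_x^q,\qquad \eta\in y+C_y^q. \tag{2.1}$$

A *$q$-run* is a sequence

$$z^{k+1}=z^k+\tau_kd^k+\zeta^k,\qquad \tau_k\ge0, \tag{2.2}$$

in which $d^k$ is a $q$-direction at $z^k$ and $\zeta^k$ is a perturbation. Its *cost* is $\sum_k(\tau_k^2+\|\zeta^k\|)$. The run is *pure* if all $\zeta^k=0$ and both subgradients in each $d^k$ are extreme points of their subdifferentials.

If the oracle returns extreme subgradients, then $q$ cutting-plane iterations on (1.2) give predictions of the form (2.1). So do $q$ subgradient iterations from the current point with stepsizes at most $1/\rho$. The definition allows much more: the weights are unbounded, the gradients may come from any points, and every choice may depend on $L$ and $z^*$.

For arbitrary $\xi$ and $\eta$, the subgradient inequalities and (1.1) give $\langle d,z^*-z\rangle\ge L(x,\eta)-L(\xi,y)$. Hence, as in [13],

$$\|z+\tau d-z^*\|^2\le\|z-z^*\|^2-2\tau\,[L(x,\eta)-L(\xi,y)]+\tau^2\|d\|^2. \tag{2.3}$$

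The factor one half comes from the following variant of the theorems of Carathéodory and Radon.

**Lemma 1.** *Suppose that the nonnegative combinations of a set $A$ fill $R^n$. Let $q_1+q_2=n$, with integers $q_1,q_2\ge0$. Then every vector equals $G_1-G_2$, where $G_i$ is a nonnegative combination of at most $q_i$ elements of $A$.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Choose a minimal set of nonzero vectors $w_0,\dots,w_k\in A$ with $\sum\lambda_iw_i=0$ for some $\lambda_i>0$. A second, independent linear relation would allow us to eliminate one of them. Their span $W$ therefore has dimension $k\ge1$.

Write $k=k_1+k_2$ with $0\le k_i\le q_i$, and apply the induction hypothesis in $R^n/W$ with the numbers $q_i-k_i$. It remains to represent a residual $\sum c_i\lambda_iw_i\in W$. Subtracting the $(k_1+1)$st largest $c_i$ from all the $c_i$ does not change this vector. It leaves at most $k_1$ positive and at most $k_2$ negative coefficients. □

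## 3. The example

We take a bilinear function and replace each variable by a difference of two maxima. A maximum of many equal numbers cannot be lowered by changing a few of them, which is the device behind the bounds of [10]. Here the numbers do not stay equal, and we must control the effect of this over infinitely many steps.

Fix $p>q$. Let $H$ be the subspace of $R^p\times R^p$ in which all $2p$ coordinates sum to zero, so that $\dim H=2p-1$. For $x=(a^+,a^-)\in H$ put

$$F(x)=\max_ia_i^++\max_ia_i^-,\qquad u(x)=\max_ia_i^+-\max_ia_i^-.$$

With $\hat t$ denoting the projection of $t$ on $[-1,1]$, define

$$\ell(u,v)=\hat u\hat v+|u-\hat u|-|v-\hat v|, \tag{3.1}$$

$$L(x,y)=F(x)-F(y)+\ell\big(u(x),u(y)\big),\qquad x,y\in H. \tag{3.2}$$

The function $\ell(\cdot,v)$ is a maximum of three affine functions with slopes $s\in\{-1,\hat v,1\}$. Thus $L(\cdot,y)$ is a maximum of finitely many affine functions on $H$, with gradients

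$$\big((1+s)e_i,\ (1-s)e_j\big)-\mathbf 1/p. \tag{3.3}$$

The same holds for $-L(x,\cdot)$, with $s\in\{-1,-\hat u,1\}$. So $L$ is convex-concave, and its partial subgradients have norm at most $M=2$. All $x$-gradients, and the negatives of all $y$-gradients, have the form (3.3) with $|s|\le1$.

Write $y=(b^+,b^-)$, and call $a^+,a^-,b^+,b^-$ the *blocks*. For a block $a$, with mean $\bar a$ and ordered coordinates $a_{(1)}\ge\dots\ge a_{(p)}$, put

$$f=a_{(1)}-\bar a,\qquad \omega=a_{(1)}-a_{(q+1)},\qquad S=\|a-\bar a\mathbf 1\|^2.$$

Its *spread* $a_{(1)}-a_{(p)}$ is at most $\min(pf,2\sqrt S)$. We shall follow the quantities

$$\bar u=\bar a^+-\bar a^-,\qquad \bar v=\bar b^+-\bar b^-,\qquad r=\sqrt{\bar u^2+\bar v^2}.$$

Note that $F(x)=f(a^+)+f(a^-)$ and $u(x)=\bar u+f(a^+)-f(a^-)$. In particular $L(0,y)\le0\le L(x,0)$, so $z^*=0$ is a saddle point.

Let $x^\circ=\frac12(\mathbf 1,-\mathbf 1)$, and start from $z^0=(\frac45x^\circ,0)$. Then $r=\frac45$ and $R=\frac45\sqrt{p/2}$. Taking multiples of $x^\circ$ for $x'$ and $y'$ in the gap, and writing $u=u(x)$, $v=u(y)$, we get

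$$\Gamma(x,y)\ge F(x)+F(y)+|u-\hat u|+|v-\hat v|+\tfrac45\sqrt{\hat u^2+\hat v^2}\ \ge\ \tfrac45r+\tfrac15\big(F(x)+F(y)\big). \tag{3.4}$$

The right side vanishes only at the origin, so the saddle point is unique.

Below, $\delta$ denotes the increment in one unperturbed step of size $\tau$, and $\sum$ without an index runs over the four blocks. By (3.3), a step replaces each block $a$ by $a-\pi w+(\tau/p)\mathbf 1$. Here $0\le\pi\le2\tau$, and $w$ is a probability vector supported on the maximal coordinates of $a$. In a pure run $w$ is a unit vector $e_i$. Consequently,

$$\delta S=-2\pi f+\pi^2\big(\|w\|^2-1/p\big),\qquad |\delta\bar u|,\ |\delta\bar v|\le2\tau/p. \tag{3.5}$$

Assign the number $\chi=\pm\bar v$ to the block $a^\pm$, and $\chi=\mp\bar u$ to $b^\pm$.

**Lemma 2.** *Suppose that $r\le\frac9{10}$ and that all spreads are at most $\kappa\le\frac1{25}$. For a step along any $q$-direction there are numbers $\vartheta\in[0,\omega]$, one for each block, such that*

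$$\frac p4\,\delta(r^2)\ge\tau\sum\chi\,(f-\vartheta). \tag{3.6}$$

*Moreover, in each block,*

$$|\pi-\tau(1+\chi)|\le2\kappa\tau,\qquad \tau f\le100\tau^2-25\,\delta S. \tag{3.7}$$

**Proof.** Apart from a common shift of all $2p$ coordinates, a prediction lowers at most $q$ coordinates in each block. It therefore lowers the maximum of the block by some $\vartheta\in[0,\omega]$. Hence

$$\tilde u:=u(\xi)=\bar u+(f-\vartheta)(a^+)-(f-\vartheta)(a^-),$$

and similarly for $\tilde v:=u(\eta)$. Each $|f-\vartheta|$ is at most the spread, so $|\tilde u-\bar u|,|\tilde v-\bar v|\le2\kappa$.

Both subgradients in (1.3) are thus evaluated inside the region where $\ell(u,v)=uv$. This gives $\pi=\tau(1\pm\tilde v)$ for $a^\pm$ and $\pi=\tau(1\mp\tilde u)$ for $b^\pm$. The first part of (3.7) follows. It implies $\pi\ge\tau/50$, and then (3.5) gives the second part. Finally, $\delta\bar u=-2\tau\tilde v/p$ and $\delta\bar v=2\tau\tilde u/p$. Hence $\frac p4\delta(r^2)\ge\tau(\bar v\tilde u-\bar u\tilde v)$, which is (3.6). □

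The numbers $\vartheta$ represent all that the predictions can achieve. For stepsizes that are not square-summable, we bound their accumulated effect by the function

$$Q(a)=\min_{t\in R}\sum_{i=1}^p\Big[7(a_i-t)_+^2+\tfrac17(t-a_i)_+^2\Big].$$

This is an asymmetric least squares criterion in the sense of [11]. It is unchanged by adding a multiple of $\mathbf 1$ to $a$, and $0\le Q\le7S$.

**Lemma 3.** *Let $p=50q$. If one maximal coordinate of $a$ is lowered by $\pi\ge0$, then $\delta Q\le\frac27\pi^2-\pi\omega$.*

**Proof.** The optimal $t$ satisfies $49\sum_i(a_i-t)_+=\sum_i(t-a_i)_+$, so $\beta=a_{(1)}-t\ge0$. If $\omega>\beta$, at most $q$ coordinates exceed $t$, and the equation gives

$$49q\beta\ge(p-q)(\omega-\beta)=49q(\omega-\beta).$$

In all cases, then, $\omega\le2\beta$. Keeping the same $t$ after the change, we have

$$\delta Q\le7(\beta-\pi)_+^2-7\beta^2+\tfrac17(\pi-\beta)_+^2.$$

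For $\pi\le\beta$ the right side is at most $-7\pi\beta$. For $\pi>\beta$ it is at most $\frac17\pi^2-7\beta^2\le\frac27\pi^2-2\pi\beta$. □

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that a $q$-run for (3.2), started at $z^0$, satisfies $\Gamma(z^k)\ge\frac8{15}$ for all $k$ in each of the following cases:*

(a) *$p=q+1$, and the cost of the run is at most $\varepsilon$;*

(b) *$p=50q$, the run is pure, and $\tau_k\le\varepsilon$ for all $k$.*

*In case (b) this bound equals $MR/(15\sqrt q)$.*

**Proof.** We treat each perturbation as a separate move. By (3.4) it suffices to prove that $r\ge\frac23$ throughout. Suppose otherwise. Consider the stretch of the run that ends at the first point with $r<\frac23$ and begins at the last earlier point with $r\ge\frac45$. Over this stretch, $r^2$ falls by more than $\frac16$. For small $\varepsilon$ a single move changes $r$ by less than $\frac1{10}$, so $r\le\frac9{10}$ on the stretch. All constants in $O(\cdot)$ below are absolute.

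(a) Initially $S=0$. A step raises $S$ by at most $4\tau^2$, and a perturbation raises $\sqrt S$ by at most $\|\zeta\|$. By induction,

$$\sqrt S\le2\Big(\sum_k\tau_k^2\Big)^{1/2}+\sum_k\|\zeta^k\|\le2\sqrt\varepsilon+\varepsilon.$$

Thus Lemma 2 applies on the stretch. Since $|f-\vartheta|\le pf$, it gives

$$\delta(r^2)\ge-4\tau\sum f\ge-1600\tau^2+100\sum\delta S.$$

So $r^2-100\sum S$ falls by at most $1600\tau^2$ in a step. In a perturbation it falls by $O(\|\zeta\|)$, because $r$ and $\sqrt S$ are 1-Lipschitz and at most 1 on the stretch. The total fall of $r^2$ is therefore $O(\varepsilon)$, which is a contradiction.

(b) Lowering one maximal coordinate by at most $2\varepsilon$ preserves the property that the spread is at most $2\varepsilon$. Hence Lemma 2 applies on the stretch with $\kappa=2\varepsilon$, and

$$S\le\sum_i(a_{(1)}-a_i)^2\le2\varepsilon pf\le4\varepsilon^2p,\qquad \omega\le\frac{p}{p-q}\,f\le2f. \tag{3.8}$$

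Give each block the weight $\mu=\chi/(1+\chi)$, and define

$$\Psi=\frac p4r^2+\sum\Big(\tfrac12\mu S-\mu_+Q\Big).$$

For $|\chi|\le\frac9{10}$, both $\mu$ and $\mu_+$ are bounded Lipschitz functions of $\chi$. By (3.8), $\Psi=\frac p4r^2+O(\varepsilon^2p)$.

To estimate $\delta\Psi$, first replace the weights by their new values $\mu'$, keeping $S$ and $Q$ fixed. By (3.5) and (3.8), this changes the term of a block by $O(\tau S/p)=O(\varepsilon\tau f)$. Next, (3.5) and Lemma 3 give

$$\tfrac12\mu'\,\delta S-\mu'_+\,\delta Q\ \ge\ -\mu'\pi f+\mu'_+\pi\omega+\tfrac12\big(1-\tfrac1p\big)\mu'\pi^2-\tfrac27\mu'_+\pi^2.$$

By (3.7), $\mu'\pi=\tau(\chi+O(\varepsilon))$ and $\mu'_+\pi=\tau(\chi_++O(\varepsilon))$. The right side of (3.6) is at least $\tau\sum(\chi f-\chi_+\omega)$. It therefore cancels the first two terms above, up to $O(\varepsilon\tau f)$ in each block. We obtain

$$\delta\Psi\ge\tau^2\sum\Big[\tfrac12\big(1-\tfrac1p\big)\chi(1+\chi)-\tfrac27\chi_+(1+\chi)\Big]-O(\varepsilon)\Big(\tau^2+\tau\sum f\Big).$$

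Now $\sum\chi(1+\chi)=2r^2$ and $\sum\chi_+(1+\chi)\le r^2+\sqrt2\,r$. Every step of the stretch starts with $r\ge\frac23$, so the sum of the brackets is at least

$$\tfrac{49}{50}r^2-\tfrac27\big(r^2+\sqrt2\,r\big)>\tfrac1{30}.$$

Sum over the stretch, and bound the terms $\tau f$ by (3.7) and (3.8). The total change of $\Psi$ is at least $(\frac1{30}-O(\varepsilon))\sum_k\tau_k^2-O(\varepsilon^3p)$. For small $\varepsilon$, it follows that $r^2$ falls by only $O(\varepsilon^2)$, again a contradiction.

The last assertion follows from $M=2$ and $R=4\sqrt q$. □

The value of $\varepsilon$ matters little for the stepsizes. Multiplying $L$ by a positive constant leaves the cones in (2.1) unchanged and rescales all $\tau_k$. So (a) gives a counterexample for any prescribed bound on $\sum_k\tau_k^2$, and (b) gives one for any prescribed bound on $\tau_k$. For $q=1$, case (a) has only three variables per player.

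The theorem concerns the iterates of (2.2). It does not cover their averages, the extragradient direction $(-L_x(\xi,\eta),L_y(\xi,\eta))$, or predictions that accumulate gradients over unboundedly many iterations.

## 4. Convergence

We now show that the dimension $2q+1$ in case (a) is the smallest possible. For $n\le2q$ the proximal prediction may still be unavailable. By Lemma 1, however, every displacement is a difference of two available ones. We shall see that this is enough to rule out a recurrent motion that no prediction can damp.

**Theorem 2.** *For positive integers $n$, $m$ and $q$, the following are equivalent:*

(a) $2q\ge\min(n,m)$;

(b) *for every finite convex-concave $L$ on $R^n\times R^m$ with a nonempty bounded set of saddle points, every $z^0$ and every $\varepsilon>0$, some $q$-run from $z^0$ of cost at most $\varepsilon$ converges to a saddle point.*

**Proof.** (b)⇒(a). Let $n,m\ge2q+1$. Take (3.2) with $p=q+1$, and add $\|x''\|^2-\|y''\|^2$ in the remaining variables. A $q$-run for this function projects to a $q$-run for (3.2) of no greater cost. Theorem 1(a) then shows that (b) fails.

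(a)⇒(b). By symmetry assume $2q\ge n$. We use the following standard facts. The operator $T=\partial_xL\times(-\partial_yL)$ is maximal monotone [12] and locally bounded. The inclusion $\dot z\in-T(z)$ has a unique solution $\Phi_t(z)$, $t\ge0$, from each $z$, and the maps $\Phi_t$ are non-expansive. The limit $T^0(z)=\lim_{t\downarrow0}(z-\Phi_t(z))/t$ exists, belongs to $T(z)$, and bounds these quotients in norm [4, Theorem 3.1].

*Step 1: a minimal trajectory.* In the spirit of the strong chains of [6], let $C(z)$ be the infimum of the costs of finite $q$-runs from $z^0$ to $z$. Steps with $\tau=0$ show that $C$ is finite and 1-Lipschitz.

The Euler scheme for the inclusion, with $N$ steps of size $t/N$, is a $q$-run with $\xi=x$, $\eta=y$ and cost $t^2/N$. By (2.3) and local boundedness, its polygons are bounded and equi-Lipschitz for large $N$. Their limits solve the inclusion by the convergence theorem of [2, section 1.4]. Hence $C(\Phi_t(z))\le C(z)$.

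Let $Z^*$ be the set of saddle points, which is convex and compact. For $\theta>0$, let $\hat z$ minimize

$$J(z)=\theta\,\mathrm{dist}(z,Z^*)^2+C(z).$$

Then $C(\hat z)\le J(z^0)<\varepsilon$ for small $\theta$. It suffices to prove that $\hat z\in Z^*$, because a run that reaches $\hat z$ can be continued by zero steps.

Translate so that the saddle point nearest to $\hat z$ is $0$, and $L(0,0)=0$. Let $Z$ be the closure of the trajectory of $\hat z$. Neither $\|z\|$ nor $C(z)$ increases along this trajectory. Therefore every $z\in Z$ minimizes $J$ and satisfies $\mathrm{dist}(z,Z^*)=\|z\|=\|\hat z\|$. For a $q$-direction $d$ at such a point, $J(z+\tau d)\le J(z)+2\theta\tau\langle d,z\rangle+O(\tau^2)$. Thus

$$\langle d,z\rangle\ge0\quad\text{for every } z\in Z \text{ and every } q\text{-direction } d \text{ at } z. \tag{4.1}$$

By the Krylov–Bogolyubov theorem, $Z$ carries a $\Phi$-invariant probability measure $\nu$. Its support $\Omega$ is forward invariant. Write $T^0(z)=(g(z),-h(z))$. Passing to the limit in the difference quotients gives

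$$\int g\,d\nu=0,\qquad \int h\,d\nu=0,\qquad T^0(z)\in\operatorname{span}\Omega\quad(z\in\Omega). \tag{4.2}$$

*Step 2: the structure of $L$ on $\Omega$.* Let $z=(x,y)\in\Omega$, $g\in\partial_xL(z)$ and $h\in\partial_yL(z)$. Then

$$\langle h,y\rangle\le L(x,y)-L(x,0)\le L(x,y)\le L(x,y)-L(0,y)\le\langle g,x\rangle.$$

By (4.1) with $\xi=x$ and $\eta=y$, all these terms are equal. Hence $L(x,0)=L(0,y)=0$, and

$$L(x',y)\ge\langle g,x'\rangle,\qquad L(x,y')\le\langle h,y'\rangle\qquad\text{for all } x'\in R^n,\ y'\in R^m. \tag{4.3}$$

In particular $\partial_xL(x,y)\subset\partial_xL(0,y)$.

Let $\bar z$ be the barycenter of $\nu$. Integrating (4.3), and using (4.2) and Jensen's inequality, we get $L(\bar x,y')\le0\le L(x',\bar y)$ for all $x',y'$. So $\bar z\in Z^*$, as in the ergodic theorem of [3]. Since $0$ is the projection of each $z\in\Omega$ on $Z^*$, we have $\langle z,\bar z\rangle\le0$. Integration gives $\bar z=0$.

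For $z=(x,y)$ and $z'=(x',y')$ in $\Omega$, and any $g\in\partial_xL(0,y)$, we have $\langle g,x'\rangle\le L(x',y)\le\langle h(z'),y\rangle$. The outer terms have integral zero with respect to $z'$. By continuity, the first inequality is an equality on $\Omega$. Taking $g=g(z)$ and integrating with respect to $z$ does the same for the second. Thus

$$\langle g,x'\rangle=L(x',y)=\langle h(z'),y\rangle. \tag{4.4}$$

Similarly, for $g\in\partial_xL(0,0)$, the inequality $\langle g,x'\rangle\le L(x',0)=0$ is an equality on $\Omega$. Let $\sigma_y$ be the support function of $\partial_xL(0,y)$. We have proved that, for all $a\in R^n$ and $z,z'\in\Omega$,

$$\sigma_y(a+x')=\sigma_y(a)+L(x',y),\qquad \sigma_0(a+x')=\sigma_0(a). \tag{4.5}$$

*Step 3: sparse predictions.* Fix $a\in-C_x^q$, $z\in\Omega$ and $\alpha>0$. Apply (4.1) with $\xi=x+\alpha a$ and $\eta=y$:

$$L(x,y)=\langle g(z),x\rangle\le\langle L_y(\xi,y),y\rangle\le L(\xi,y)-L(\xi,0).$$

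By (4.5), $L(\xi,0)\ge\sigma_0(\xi)=\alpha\sigma_0(a)$. Hence $L(x+\alpha a,y)-L(x,y)\ge\alpha\sigma_0(a)$. Divide by $\alpha$ and let $\alpha\downarrow0$. Since $\partial_xL(x,y)\subset\partial_xL(0,y)$, we obtain $\sigma_y(a)\ge\sigma_0(a)$.

On the other hand, concavity and $\bar z=0$ give

$$L(\alpha a,0)\ge\int L(\alpha a,y)\,d\nu\ge\alpha\int\sigma_y(a)\,d\nu,$$

so $\sigma_0(a)\ge\int\sigma_y(a)\,d\nu$. Therefore, for each $a\in-C_x^q$,

$$\sigma_y(a)=\sigma_0(a)\quad\text{for }\nu\text{-almost every } z. \tag{4.6}$$

*Step 4: the dimension.* The nonnegative combinations of $x$-gradients fill $R^n$. Otherwise some $c\ne0$ would have a nonpositive inner product with all $x$-subgradients. Then $L(tc,y)\le L(0,y)\le0$ for all $y$ and $t\ge0$, and $Z^*$ would contain the ray of points $(tc,0)$.

Fix $z'\in\Omega$. Since $2q\ge n$, Lemma 1 gives $a,a'\in-C_x^q$ with $a=a'+x'$. By (4.5) and (4.6), $L(x',y)=0$ for almost every $z$, and by continuity for every $z\in\Omega$. Now (4.4) shows that $T^0(z)$ is orthogonal to $\Omega$ for each $z\in\Omega$. By (4.2) it is zero. Thus $\Omega\subset Z^*$, and $\hat z=0$. □

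The positive part of Theorem 2 is an existence statement and does not supply an algorithm. Its proof uses the perturbations to make $C$ continuous. We do not know whether they can be dispensed with at the threshold.

The order $q^{-1/2}$ in Theorem 1(b) is also optimal, and here a simple rule suffices.

**Theorem 3.** *Suppose that $L$ has a saddle point $z^*\ne z^0$ and that its partial subgradients have norm at most $M$. For each constant stepsize $0<\tau\le R/(6M\sqrt q)$, some pure $q$-run from $z^0$ reaches a point with $\Gamma<3MR/\sqrt q$.*

**Proof.** At $z=(x,y)$, apply the subgradient method to $L(\cdot,y)$. Start it from $x$, use extreme subgradients, and take the stepsize $c=\sqrt2R/(M\sqrt q)$. Let $\xi$ be the best of its first $q$ points. The usual telescoping estimate gives

$$L(\xi,y)\le L(x',y)+\frac{\|x-x'\|^2}{2cq}+\frac{cM^2}2\qquad\text{for all }x'.$$

Choose $\eta$ symmetrically. If $\|z-z^*\|\le R$, all comparison points in the gap lie within $2R$ of $z$. Adding the two estimates gives

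$$L(x,\eta)-L(\xi,y)\ge\Gamma(z)-2\sqrt2\,MR/\sqrt q.$$

We have $\|d\|^2\le2M^2$ and $3-2\sqrt2>\frac16$. By (2.3), $\|z^k-z^*\|^2$ therefore falls by at least a fixed positive amount as long as $\Gamma(z^k)\ge3MR/\sqrt q$. This cannot continue indefinitely. □

## 5. Variable regularization

Exact predictions can also be weakened, by letting $\rho=\rho_k$ in (1.2) vary. Put $\Delta=\|\xi-x\|^2+\|\eta-y\|^2$ and $G=L(x,\eta)-L(\xi,y)$. Then $G\ge\rho\Delta$, and $\Delta$ vanishes exactly at saddle points [13, Lemma 1 and Theorem 1]. The stepsizes allowed in [13] are

$$\frac{\lambda\rho_k\Delta_k}{\|d^k\|^2}\le\tau_k\le\frac{\gamma G_k}{\|d^k\|^2},\qquad 0<\lambda\le\gamma<2. \tag{5.1}$$

For fixed $\lambda$ and $\gamma$, the closing remark of section 4 in [13] asserts convergence when $\sum_k\rho_k^2=\infty$. This fails for unbounded parameters. For $L=xy$ and $\lambda=\gamma=1$, a direct calculation gives $\|z^{k+1}\|^2=\|z^k\|^2/(1+\rho_k^{-2})$. With $\rho_k=k+1$, the iterates do not approach the origin. The exact condition is as follows.

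**Theorem 4.** *Let $\rho_k>0$ be given. The unperturbed method (1.2)–(1.3) converges to a saddle point for every $L$ that has one, every starting point, and all $\lambda,\gamma,\tau_k$ satisfying (5.1), if and only if*

$$\sum_k\min\big(\rho_k,\ \rho_k^{-2}\big)=\infty. \tag{5.2}$$

**Proof.** Assume (5.2). By (2.3), the distance to each saddle point is non-increasing, and $\sum_k\tau_kG_k<\infty$. It is enough to show that some accumulation point is a saddle point. If none is, continuity gives $c>0$ such that $\Delta\ge c$ at all iterates when $\rho=1$.

For $\|x'-x^k\|\le1$, concavity gives $L(x',\eta^k)\le K(1+\|\eta^k-y^k\|)$, with $K$ independent of $k$. Also $L(x^k,\eta^k)\ge L(x^k,y^k)$, which is bounded below. These estimates bound $L_x(x^k,\eta^k)$. Together with their symmetric versions, they yield $\|d^k\|^2\le K'(1+\Delta_k)$.

By the standard monotonicity properties of proximal points, $\Delta$ and $G$ are non-increasing in $\rho$, while $\rho^2\Delta$ is non-decreasing. If $\rho_k\le1$, then $\Delta_k,G_k\ge c$. If $\rho_k\ge1$, then $\Delta_k$ is bounded and $G_k\ge\rho_k\Delta_k\ge c/\rho_k$. In both cases (5.1) gives $\tau_kG_k\ge c'\min(\rho_k,\rho_k^{-2})$ with a fixed $c'>0$. This contradicts (5.2).

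Conversely, suppose that the series converges. Take $L=\ell$ from (3.1), a starting point with $\|z^0\|=\frac12$, and the smallest stepsizes in (5.1). Then $\|z^k\|\le\frac12$ for all $k$. The predictions are the projections of $x-y/\rho$ and $y+x/\rho$ on $[-1,1]$, and $d=(-\eta,\xi)$. Hence $\|d\|\ge\|z\|$ and $\sqrt\Delta\le\min(3,1/\rho)$. Moreover, $-\langle d,z\rangle=x(\eta-y)-y(\xi-x)\le\|z\|\sqrt\Delta$. As long as $\|z^k\|\ge\frac14$, it follows that

$$\|z^k\|^2-\|z^{k+1}\|^2\le\frac{2\lambda\rho_k\Delta_k^{3/2}}{\|z^k\|}\le216\,\lambda\min\big(\rho_k,\rho_k^{-2}\big).$$

For small $\lambda$ the iterates therefore remain at distance at least $\frac14$ from the unique saddle point. □

## References

[1] K.J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Nonlinear Programming* (Stanford University Press, Stanford, 1958).

[2] J.-P. Aubin and A. Cellina, *Differential Inclusions* (Springer, Berlin, 1984).

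[3] J.-B. Baillon and H. Brézis, "Une remarque sur le comportement asymptotique des semigroupes non linéaires," *Houston Journal of Mathematics* 2 (1976) 5-7.

[4] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert* (North-Holland, Amsterdam, 1973).

[5] T.-H. Chang, A. Nedić and A. Scaglione, "Distributed constrained optimization by consensus-based primal-dual perturbation method," *IEEE Transactions on Automatic Control* 59 (2014) 1524-1538.

[6] R. Easton, "Chain transitivity and the domain of influence of an invariant set," in: *The Structure of Attractors in Dynamical Systems*, Lecture Notes in Mathematics 668 (Springer, Berlin, 1978) pp. 95-102.

[7] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, "Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems," arXiv:2002.00057, 2020.

[8] M. Kallio and A. Ruszczyński, "Perturbation methods for saddle point computation," working paper WP-94-38, IIASA, Laxenburg, 1994.

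[9] G.M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody* 12 (1976) 747-756.

[10] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[11] W.K. Newey and J.L. Powell, "Asymmetric least squares estimation and testing," *Econometrica* 55 (1987) 819-847.

[12] R.T. Rockafellar, "Monotone operators associated with saddle-functions and minimax problems," in: *Nonlinear Functional Analysis*, Proceedings of Symposia in Pure Mathematics 18, Part 1 (AMS, Providence, 1970) pp. 241-250.

[13] A. Ruszczyński, "A partial regularization method for saddle point seeking," working paper WP-94-20, IIASA, Laxenburg, 1994.

[14] H. Shugart and J.M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[15] T. Yoon and N. Loizou, "On same-sample and independent-sample stochastic extragradient for monotone variational inequalities," arXiv:2608.06182, 2026.
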